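\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\Att}{\mathsf{A}}
\newcommand{\Def}{\mathsf{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\nop}{\mathit{nop}}
\newcommand{\goal}{\psi_{\mathit{goal}}}
\newcommand{\ins}[1]{\mathtt{#1}}
\newcommand{\pool}{\mathit{pool}}
\newcommand{\good}{\mathit{good}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\saved}{\mathit{saved}}
\newcommand{\lost}{\mathit{lost}}
\newcommand{\Half}{\mathsf{Half}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Ferry}{\mathsf{Ferry}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\Budget}{\mathsf{Budget}}

\begin{document}

\title{How Many Robots per Cannon?\\ A Decidability Dichotomy for Games on\\ Anonymous Parameterised Multi-Agent Systems}
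\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We divide the templates of a parameterised multi-agent system between an attacker and a defender, and ask for the least number $f(m)$ of attacking agents that can force a goal against $m$ defending agents. Templates are finite-state, formulae do not compare agent identifiers, and play is turn-based with perfect information. We show that it is EXPTIME-complete to decide whether $f$ is everywhere finite, and whether it is bounded. If $f$ is finite and unbounded, it eventually lies between $(\log m)^{1/d}$ and $2^{m^d}$ for some $d$. Our main result classifies, for every function $b$ tending to infinity, the problem of whether $b(m)$ attackers suffice for all large $m$. The problem is EXPTIME-complete if $b$ eventually exceeds every $2^{m^d}$, or falls infinitely often below every $(\log m)^{1/d}$. It is undecidable for every other $b$. Indeed, no algorithm distinguishes systems that need polylogarithmically many attackers from systems that need $2^{m^{\Omega(1)}}$. These results hold under both the concurrent and the interleaved semantics.
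\end{abstract}

\tableofcontents

\section{Introduction}

A parameterised multi-agent system (PMAS) is given by finitely many agent templates, and leaves open how many agents instantiate each of them \cite{KL16,FGM20}. Felli, Gianola and Montali \cite{FGM20,FGM21} check the \emph{safety} of such systems: they ask whether some run, with some number of agents, reaches a goal. Their running example is a swarm of robots that attacks a cannon. They remark in passing that it would be harder to find an attack plan, and the number of robots it needs, if the number of cannons were arbitrary too.

We take up this remark and ask for a plan that is guaranteed to work. Safety checking does not provide one, because it lets all agents cooperate and quantifies all populations in the same way. We therefore keep the model of \cite{FGM20} and give each template to one of two players, who move in turn with perfect information. With one agent template per player, the game has a \emph{threshold} $f(m)$, the least number of attackers that win against $m$ defenders. What can be computed about the growth of $f$?

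We study this for \emph{anonymous} systems, whose formulae do not compare agent identifiers. For a \emph{budget} $b$, such as $b(m)=3m$ or $b(m)=2^m$, consider the problem of deciding whether $f(m)\le b(m)$ for all large $m$. Our main result, Theorem~\ref{thm:dichotomy}, settles this problem for every $b$ that tends to infinity. Some budgets are so large that the problem only asks whether $f$ is finite. Others are so small that it only asks whether $f$ is bounded. In these two cases it is EXPTIME-complete, and in all other cases it is undecidable.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:games} defines the games. Section~\ref{sec:finite} encodes them as finite games. Section~\ref{sec:verification} uses the encoding to decide statements with alternating quantifiers over populations, and to bound thresholds. Section~\ref{sec:budgets} proves the lower bounds and the dichotomy, and Section~\ref{sec:conclusions} concludes. The full proofs of two lemmas are in the Appendix. Logarithms are to base $2$.

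\bigskip
\textbf{Example scenario.}
A swarm advances in stages, spreading over two waypoints at each stage. It faces $m$ cannons with one shot each. At each stage one cannon fires at a waypoint, and the swarm wins if a robot is left when all shots are spent. If a blast destroys only one robot, then $m+1$ robots are needed. If it destroys all robots at the waypoint, the defender can always hit the larger group, and $2^m$ are needed. In both versions every defence can be overrun, and no fixed swarm overruns all defences. Only the growth of the threshold tells the two apart.

\section{Related Work and Contribution}
\label{sec:related}

\subsection{Parameterised games}

The closest work is the population control problem of Bertrand, Dewaskar, Genest, Gimbert and Godbole \cite{BDGGG19}. There, one player chooses letters and the other moves a population of copies of an automaton. They prove that deciding whether the first player wins against every population is EXPTIME-complete, and they bound the cutoff and the time needed to win. We use their notions of transfer graph, accumulator and capacity. Lemma~\ref{lem:capacity} restates their tools in the form we need.

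Quantification over numerical resources of both players appears in the games with bound guess actions of Colcombet and G\"oller \cite{CG16}, which extend the domination games of regular cost functions, and in the parameterised games of Pauly \cite{Pauly18}. The rule that the earliest violated bound decides a play, which we use in Definition~\ref{def:ranked}, is in the spirit of \cite{CG16}.

\subsection{Multi-agent systems with two populations}

De Masellis and Goranko \cite{DG20} quantify over the numbers of controllable and uncontrollable agents. Their agents have no local state, so losses do not accumulate in a population from round to round. In the vector games of B\'erard, Bollig, Lehaut and Sznajder \cite{BBLS20}, each player can have a pool of tokens, and Grange and Lehaut \cite{GL23} decide whether some pair of pool sizes is winning. There, each token moves only a bounded number of times. Our contribution relative to these works is as follows.

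\smallskip
$\bullet$ \textbf{In the quantification.} Both players have agents with local states and cyclic behaviour. For anonymous systems, any number of alternating choices of populations can be handled in exponential time, as for the single population of \cite{BDGGG19} (Theorem~\ref{thm:alternation}).

$\bullet$ \textbf{In the growth rates.} We bound one population in terms of the other (Theorem~\ref{thm:gap}), and classify all budgets that tend to infinity (Theorem~\ref{thm:dichotomy}). We know of no earlier classification of this kind.

$\bullet$ \textbf{In the reduction.} Anonymous formulae cannot count agents, and extra agents never harm their owner. Moreover, the reduction has to work when one swarm is exponentially larger than the other. We store the counters of a machine in the \emph{ratios} between groups of a single swarm, so that the outcome of the computation governs the fraction of the swarm that is lost (Lemma~\ref{lem:ferry}). Two ingredients have precedents. Representing a counter by two opposite quantities, with challenges by the opponent, is familiar from multi-dimensional payoff games \cite{CDRR15}. Amplifying a bias by repeated attempts is the idea behind the undecidability of the value~1 problem for probabilistic automata \cite{GO10}.

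\section{PMAS Games}
\label{sec:games}

\subsection{Concurrent and interleaved PMASs}

We recall the model of \cite{FGM20}. A \textbf{PMAS} consists of agent templates $T_1,\dots,T_r$, an environment template $T_e$, and read-only relations. Each template $T_t$ has:
\begin{itemize}
\item a finite set $L_t$ of local states, one of them initial, each assigning values to the variables of the template;
\item a finite set $\mathcal A_t$ of actions, divided into local and synchronisation actions;
\item a transition function $\delta_t:L_t\times\mathcal A_t\to L_t$, extended by $\delta_t(l,\nop)=l$;
\item a protocol, which assigns an agent formula $P_t(\alpha)$ to each action $\alpha$.
\end{itemize}
An \textbf{agent formula} is a Boolean combination of atoms $v^{[j]}=k$, $R(v_1^{[j_1]},\dots,v_h^{[j_h]})$ and $j_1=j_2$. Here $v^{[j]}$ is the variable $v$ of agent $j$. An index is $\mathit{self}$, the environment $e$, or a variable ranging over the agents of a template. Index variables are quantified existentially in front of the formula. The input lists the local states explicitly and includes the interpretation of the relations on the finitely many values that occur.

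A \textbf{snapshot} gives a local state to the environment and to each of finitely many agents. An agent, or the environment, can execute $\alpha$ if its protocol for $\alpha$ holds with itself as $\mathit{self}$. An action vector assigns to each of them an executable action or $\nop$, and produces the next snapshot through the functions $\delta_t$. Under the \textbf{interleaved} semantics, the vector is \textbf{legal} if either
\begin{itemize}
\item[(i)] it contains no synchronisation action; or
\item[(ii)] the environment and at least one agent perform the same synchronisation action $\alpha$, and every agent performs $\alpha$ or $\nop$.
\end{itemize}
The \textbf{concurrent} semantics also forbids $\nop$ to anyone who can execute a local action in case (i), or $\alpha$ in case (ii). A legal vector always exists. Everything below applies to either semantics.

\subsection{Games, thresholds and budgets}

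\begin{definition}
A \textbf{PMAS game} $\G$ consists of a PMAS, an agent formula $\goal$, an owner for each template including $T_e$, and an order of play on the templates in which $T_e$ comes first. Each owner is the attacker $\Att$ or the defender $\Def$. The game is \textbf{anonymous} if no atom $j_1=j_2$ occurs in the protocols or in $\goal$.
\end{definition}

For positive integers $n_1,\dots,n_r$, the game $\G(n_1,\dots,n_r)$ starts from the initial snapshot with $n_t$ agents of template $T_t$. In each round the owners fill in the action vector, template by template in the order of play. They see everything that has happened, and may give different actions to different agents. A choice is \textbf{allowed} if the partial vector extends to a legal one. Plays are infinite, and $\Att$ wins if some snapshot satisfies $\goal$. This is a reachability game on a finite graph, so exactly one player has a winning strategy.

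A \textbf{two-swarm game} is an anonymous game with two agent templates, $T_\Att$ owned by $\Att$ and $T_\Def$ owned by $\Def$. We write $\G(n,m)$ for the game with $n$ attackers and $m$ defenders.

\begin{definition}
The \textbf{threshold} of a two-swarm game is
\[
f(m)=\min\{n\ge1 : \Att\text{ wins }\G(n,m)\}\in\mathbb N\cup\{\infty\}.
\]
For a fixed $b:\mathbb N\to\mathbb N$, the problem $\Budget(b)$ asks whether a given two-swarm game satisfies $f(m)\le b(m)$ for all large $m$.
\end{definition}

\section{PMAS Games as Finite Games}
\label{sec:finite}

Throughout this section $\G$ is anonymous.

\subsection{Supports and patterns}

The \textbf{support} of a snapshot consists of the state of the environment and the set of occupied local states of each agent template. The \textbf{pattern} of a template in a round is the set of pairs $(l,\alpha)$ such that one of its agents is in state $l$ and performs $\alpha$, where $\alpha$ may be $\nop$.

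By anonymity, the truth of a formula depends only on the support and on the state of $\mathit{self}$. Hence legality, and the next support, depend only on the current support and the patterns. Whether a partial choice is allowed also depends only on the support and the patterns chosen so far. Indeed, a legal completion stays legal if, in the remaining templates, all agents in a state are given one of the actions used in that state, other than $\nop$ if possible. Such a completion is available however many agents occupy each state.

We can therefore play $\G$ on supports, with the players choosing patterns. We call this the \textbf{support game}. It has exponential size and can be built in exponential time.

\begin{lemma}\label{lem:mono}
The winner of $\G(n_1,\dots,n_r)$ still wins if an agent is added to a template that this player owns. In a two-swarm game, $f$ is nondecreasing, and $\Att$ wins $\G(n,m)$ iff $n\ge f(m)$.
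\end{lemma}

\begin{proof}
The new agent copies a fixed old agent of its template. No support or pattern changes.
\end{proof}

\subsection{Capacity and the ranked game}

The support game is too generous, since it lets a player split a group forever. Following \cite{BDGGG19}, we detect this as follows. Fix an agent template and a finite or infinite play of the support game. Let $S_0,S_1,\dots$ be the sets of occupied states of the template. Its pattern in round $i$ gives a \textbf{transfer graph} $G_i\subseteq S_{i-1}\times S_i$, with an edge $(l,\delta(l,\alpha))$ for each pair $(l,\alpha)$. Every state of $S_{i-1}$ has an outgoing edge, and every state of $S_i$ has an incoming one.

An \textbf{accumulator} is a sequence of sets $U_i\subseteq S_i$ with $G_i(U_{i-1})\subseteq U_i$. Round $i$ is an \textbf{entry} of it if some edge of $G_i$ leads from outside $U_{i-1}$ into $U_i$. The template has \textbf{infinite capacity} in the play if some accumulator has infinitely many entries, and finite capacity otherwise.

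A player carries out a pattern \textbf{evenly} by dividing the agents in each state as equally as possible among the actions that the pattern prescribes for that state.

\begin{lemma}[after \cite{BDGGG19}]\label{lem:capacity}
Consider a template with state set $L$ and $k$ actions, counting $\nop$.
\begin{itemize}
\item[(i)] If its patterns are carried out by finitely many agents, it has finite capacity.
\item[(ii)] Suppose that at least $(2k)^{B+1}$ agents have evenly carried out a finite sequence of patterns, all of whose accumulators have at most $B$ entries. Then every occupied state holds at least $k$ agents. In particular, any next pattern can be carried out.
\item[(iii)] Finite capacity is recognised by a deterministic parity automaton over transfer graphs, with $2^{O(|L|^3)}$ states and $O(|L|)$ priorities, which can be built in exponential time.
\end{itemize}
\end{lemma}

\begin{proof}[Proof Sketch]
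Agents never leave an accumulator, and each entry brings in a new one. This gives (i). For (ii), the ancestors of a state lose agents only at entries, and keep a fixed fraction each time. For (iii), it suffices to track the descendants of the states occupied at a few past times. Appendix~\ref{app:capacity} has the full proof.
\end{proof}

Suppose now that the populations are chosen in the order $n_1,\dots,n_r$, each by the owner of the template. This order need not be the order of play. A later population can be made large enough to outlast the earlier ones, which suggests the following rule.

\begin{definition}\label{def:ranked}
The \textbf{ranked game} is the support game with this winning condition. If some agent template has infinite capacity, the owner of the one with the least index loses. Otherwise, $\Att$ wins iff $\goal$ is reached.
\end{definition}

\begin{lemma}\label{lem:ranked}
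The ranked game is determined, and its winner can be found in exponential time. The winner has a winning strategy with $2^{\mathrm{poly}(|\G|)}$ memory states.
\end{lemma}

\begin{proof}
Take the product of the support game with the $r$ automata of Lemma~\ref{lem:capacity}(iii) and with a bit that records whether $\goal$ has been reached. After each round, emit the $r$ priorities and the bit one at a time, using disjoint sets of colours. The winner of a play depends only on which colours occur infinitely often. So this is a Muller game with $N=2^{\mathrm{poly}(|\G|)}$ vertices and $c=O(|\G|)$ colours. By the standard reduction to parity games \cite{GTW02}, such a game is determined with memory $2^{O(c\log c)}$ and can be solved in time $(N\cdot c!)^{O(c)}$.
\end{proof}

\section{Verification}
\label{sec:verification}

\subsection{Alternating choices of populations}

\begin{theorem}\label{thm:alternation}
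Let $\G$ be anonymous. Let $Q_t$ be $\exists$ if $\Att$ owns $T_t$, and $\forall$ otherwise. The statement
\[
Q_1n_1\cdots Q_rn_r:\quad \Att\text{ wins }\G(n_1,\dots,n_r)
\]
holds iff $\Att$ wins the ranked game, and is therefore decidable in exponential time. The winner of the ranked game can win by choosing each of its populations so that
\begin{equation}\label{eq:bound}
\log n_t\;\le\;2^{\mathrm{poly}(|\G|)}\prod_{s\in I_t}(n_s+1)^{|L_s|},
\end{equation}
where $I_t$ is the set of indices $s<t$ of templates of the other player.
\end{theorem}

\begin{proof}
Let $X$ win the ranked game with a strategy $\sigma$ as in Lemma~\ref{lem:ranked}. We show that $X$ can choose its populations in turn, within \eqref{eq:bound}, and then win. As $X$ may be either player, this proves both directions.

Let $X$ own $T_t$, and suppose that $n_s$ has been chosen for all $s<t$. Define a finite graph $\Gamma_t$. A vertex consists of a support, a memory state of $\sigma$ and, for each $s\in I_t$, a distribution of $n_s$ agents over $L_s$ that agrees with the support. The edges are the rounds consistent with $\sigma$ in which these agents carry out the patterns of their templates. All other templates move only by patterns. The number $|\Gamma_t|$ of vertices is bounded by an expression as on the right of \eqref{eq:bound}.

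An infinite path from the initial vertex is a play consistent with $\sigma$. By Lemma~\ref{lem:capacity}(i), no template $T_s$ with $s\in I_t$ has infinite capacity in it. If $T_t$ had infinite capacity, the least template with infinite capacity would thus belong to $X$, and $X$ would lose. So $T_t$ has finite capacity on every such path.

Put $B_t=|\Gamma_t|\,2^{|L_t|}$. On a finite path from the initial vertex, every accumulator of $T_t$ has at most $B_t$ entries. Otherwise two entries would start at the same vertex with the same accumulator set, and repeating the segment between them would give a path of infinite capacity. Player $X$ chooses $n_t=(2k_t)^{B_t+1}$, where $k_t=|\mathcal A_t|+1$. This satisfies \eqref{eq:bound}.

In $\G(n_1,\dots,n_r)$, player $X$ follows $\sigma$ and carries out its patterns evenly. At any time, the completed rounds form a path in $\Gamma_t$ for every agent template $T_t$ of $X$. By Lemma~\ref{lem:capacity}(ii), the next patterns can be carried out too. The resulting play is consistent with $\sigma$, and all templates have finite capacity in it by Lemma~\ref{lem:capacity}(i). Since $\sigma$ is winning, the play reaches $\goal$ if $X=\Att$ and avoids it if $X=\Def$.
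\end{proof}

\subsection{The range of thresholds}

\begin{theorem}\label{thm:gap}
The threshold $f$ of a two-swarm game satisfies exactly one of the following, and one can decide which in exponential time.
\begin{itemize}
\item[(a)] $f$ is bounded.
\item[(b)] $f(m)=\infty$ for all large $m$.
\item[(c)] There are $c,C>0$ such that, for all large $m$,
\[
c\,(\log m)^{1/|L_\Att|}\;\le\; f(m)\;\le\;2^{\,C m^{|L_\Def|}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, (a) says that $\exists n\,\forall m$, $\Att$ wins $\G(n,m)$. The negation of (b) says that $\forall m\,\exists n$, $\Att$ wins $\G(n,m)$. Theorem~\ref{thm:alternation} decides both statements.

Suppose that (a) and (b) fail. Then $\Att$ wins the ranked game in which $T_\Def$ has index $1$, and \eqref{eq:bound} gives the upper bound. Also, $\Def$ wins the ranked game in which $T_\Att$ has index $1$. By \eqref{eq:bound} and Lemma~\ref{lem:mono}, there is $C'$ such that $\Def$ wins $\G(n,m)$ whenever $\log m\ge C'n^{|L_\Att|}$. Hence $C'f(m)^{|L_\Att|}>\log m$, which is the lower bound.
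\end{proof}

\section{The Budget Problem}
\label{sec:budgets}

\subsection{Swarm programs}

We describe our games in a small language. A \textbf{swarm program} has finitely many \textbf{piles} for each player, and all agents of a player start in one initial pile. We write $|x|$ for the number of agents in pile $x$. The program is a finite control graph built from the following instructions, where $x$ and $y$ are distinct piles of the same player.
\begin{itemize}
\item $\ins{move}(x,y)$: all agents of $x$ go to $y$.
\item $\ins{cut}(x,y)$: the owner sends at least one agent of $x$, but not all of them, to $y$. If $|x|<2$, the owner loses.
\item A named player chooses the next location from a given list.
\item The program stops, and a named player wins.
\end{itemize}
Infinite plays are won by $\Def$.

\begin{lemma}\label{lem:compile}
A swarm program can be translated in polynomial time into a two-swarm game that has the same winner for all $n,m\ge1$, under both semantics. The game has no relations and no synchronisation actions, and its formulae are conjunctions of atoms $v^{[j]}=k$.
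\end{lemma}

\begin{proof}[Proof Sketch]
Piles become local states, and the environment holds the control location. Tests for the presence of an agent detect any misbehaviour. Appendix~\ref{app:compile} has the full proof.
\end{proof}

We abbreviate by $\ins{halve}(x,y)$ the following sequence, in which $w$ is an otherwise unused pile. First $\ins{cut}(x,w)$ is executed. Then the opponent of the owner chooses between $\ins{move}(w,y)$ and $\ins{move}(x,y);\ins{move}(w,x)$. Thus the owner divides $x$ into two nonempty parts, and the opponent decides which part stays in $x$ and which goes to $y$.

\subsection{Endurance and duels}

An \textbf{endurance program} uses the piles of only one player $P$, whose opponent we call $O$. Some of its locations are marked as \textbf{ticks}, and every play must be finite and end in a loss for $P$. Its \textbf{endurance} $R(n)$ is the largest number of ticks that $P$ can guarantee with $n$ agents. The game tree is finite, so $O$ can hold $P$ to $R(n)$ ticks.

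Given endurance programs $\Pi$ for $\Att$ and $\Pi'$ for $\Def$, the swarm program $\Duel(\Pi,\Pi')$ runs them alternately, starting with $\Pi$ and switching at every tick. Its locations record the locations of both programs and whose turn it is. The first player to lose in their own program loses the duel.

\begin{lemma}\label{lem:duel}
If $\Pi$ and $\Pi'$ have endurances $R$ and $R'$, then $\Duel(\Pi,\Pi')$ has threshold
\[
f(m)=\min\{n: R(n)>R'(m)\}.
\]
\end{lemma}

\begin{proof}
A player can play optimally in the two programs independently. If $R(n)>R'(m)$, then $\Att$ can make $R'(m)+1$ ticks and deny $\Def$ that many. If $R(n)\le R'(m)$, then $\Def$ can make $R(n)$ ticks and deny $\Att$ tick number $R(n)+1$, which falls due before $\Def$'s.
\end{proof}

We use two simple endurance programs. The program $\Half$ repeats $\ins{halve}(x,y)$ on the initial pile $x$, with a tick after each repetition. Its endurance is $\lfloor\log n\rfloor$.

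The program $\Count_d$ has initial pile $x_d$ and begins with $\ins{cut}(x_d,x_i)$ for each $i<d$. It then repeats the following: $P$ chooses $i\le d$; $\ins{cut}(x_i,y_i)$; $\ins{move}(y_j,x_j)$ for all $j<i$; tick. Each repetition decreases $(|x_d|,\dots,|x_1|)\in[1,n]^d$ lexicographically, so $R(n)\le n^d$. For $n\ge d$, player $P$ can put $q=\lfloor n/d\rfloor$ agents in each $x_i$ with $i<d$ and count down in base $q$, which gives $q^d-1$ ticks. So $R(n)=\Theta(n^d)$.

\begin{example}
The two versions of the scenario correspond to $\Duel(\Count_1,\Count_1)$, with threshold $m+1$, and $\Duel(\Half,\Count_1)$, with threshold $2^m$. More generally, $\Duel(\Half,\Count_d)$ has threshold $2^{\Theta(m^d)}$, and $\Duel(\Count_d,\Half)$ has threshold $\Theta((\log m)^{1/d})$. So both bounds in Theorem~\ref{thm:gap}(c) have the right form.
\end{example}

\subsection{Logarithmic or polynomial endurance}

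We use deterministic two-counter machines that start with both counters at zero. An instruction either increments a counter or tests one. A test takes its zero branch if the counter is zero, and otherwise decrements the counter and takes its other branch. There are two halting states, \emph{accept} and \emph{reject}, neither of them initial.

For such a machine $\CM$ we define a program $\Ferry(\CM)$. Player $P$ must repeatedly ferry the swarm, in batches, from the initial pile $\pool$ to the pile $\saved$. Each batch is divided into a part $\good$, which will be saved, and a part $\bad$, which will be lost. Before that happens, $P$ may run \emph{trials}, which return agents of both parts to $\pool$, in the hope of improving the ratio between the parts.

\begin{quote}
\begin{tabbing}
\quad\=\quad\=\hspace{9.3cm}\=\kill
repeat forever: \>\>\>(a \emph{crossing})\\
\>repeat one or more times, as $P$ chooses: \>\>(an \emph{attempt})\\
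\>\>$\ins{cut}(\pool,\good)$; $\ins{halve}(\good,\bad)$;\\
\>\>run zero or more trials, as $P$ chooses;\\
\>\>$\ins{move}(\good,\saved)$; $\ins{move}(\bad,\lost)$;\\
\>$\ins{move}(\pool,\lost)$; $\ins{move}(\saved,\pool)$; tick.
\end{tabbing}
\end{quote}

To \textbf{shrink} a pile $x$ is to execute $\ins{halve}(x,\pool)$ three times. A \textbf{trial} uses four more piles $z_1^+,z_1^-,z_2^+,z_2^-$ and proceeds as follows.
\begin{enumerate}
\item $P$ distributes $\good$ over these four piles, by three cuts and a move. The control graph enters the initial state of $\CM$.
\item $P$ chooses a branch of the current instruction of $\CM$. Let $\Delta_i\in\{-1,0,1\}$ be its effect on counter $i$. The pile $\bad$ is shrunk once, each $z_i^+$ is shrunk $1-\Delta_i$ times, and each $z_i^-$ is shrunk $1+\Delta_i$ times.
\item $O$ may \emph{name} $z_1^+$ or $z_2^+$. If $P$ has just chosen the zero branch of a test on counter $i$, then $O$ may name $z_i^-$ instead. If $O$ names no pile, the new state of $\CM$ decides: at \emph{accept}, $z_1^+$ is named; at \emph{reject}, $P$ loses; at any other state, the trial returns to step~2.
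\item The named pile is moved to $\good$ and the other three to $\pool$. Then $\bad$ is shrunk once more, and the trial ends.
\end{enumerate}

This is an endurance program. Each execution of step~2 decreases $|\bad|$, so attempts are finite. Each completed attempt adds an agent to $\lost$, and each crossing contains an attempt. So every play is finite, and a play can only end in a loss for $P$.

\begin{lemma}\label{lem:ferry}
The endurance $R$ of $\Ferry(\CM)$ tends to infinity. Moreover:
\begin{itemize}
\item[(i)] if $\CM$ does not accept, then $R(n)\le\log n$ for all $n$;
\item[(ii)] if $\CM$ accepts, then $R(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
With one attempt and no trials, $P$ can take at least $(|\pool|-2)/2$ agents through a crossing, provided $|\pool|\ge3$. So $R$ tends to infinity.

Consider a trial that starts with $|\good|=u$ and $|\bad|=w$. After $\ell$ executions of step~2, let $c_i$ be the sum of the effects $\Delta_i$ chosen so far. Then $\bad$ has been shrunk $\ell$ times, and $z_i^\pm$ has been shrunk $\ell\mp c_i$ times.

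\smallskip
(i) Whenever $\good$ or some $z_i^\pm$ is halved, $O$ leaves the smaller part in it. Whenever $\bad$ is halved, $O$ leaves the larger part. However $P$ cuts, we then have
\[
|z_i^\pm|\le u\,8^{-\ell\pm c_i},\qquad |\bad|\ge w\,8^{-\ell}.
\]
Player $O$ names a pile only when $P$ first departs from the true run of $\CM$. If $P$ decrements a counter $i$ that is zero, then $c_i=-1$, and $O$ names $z_i^+$. If $P$ takes the zero branch although $c_i\ge1$, then $O$ names $z_i^-$. If $P$ never departs from the run, then \emph{accept} is not reached, and $P$ loses during this trial. So every completed trial ends with
\[
|\good|\le u\,8^{-\ell-1},\qquad |\bad|\ge w\,8^{-\ell-1}.
\]
The inequality $|\good|\le|\bad|$ holds after $\ins{halve}(\good,\bad)$, and we have just seen that trials preserve it. Thus every attempt loses at least as many agents as it saves, and every crossing at least halves $\pool$. At a tick $\pool$ is nonempty, so $R(n)\le\log n$.

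\smallskip
(ii) Let $\CM$ accept in $\tau\ge1$ steps, and put $\kappa=6\tau+2$. In a trial, $P$ follows the true run, divides $\good$ into four equal parts, and makes every halving exact. A pile $z_i^\pm$ is shrunk at most $2\tau$ times, and $\bad$ at most $\tau+1$ times. So this is possible if $u$ and $w$ are powers of two and at least $2^\kappa$. The trial then ends with $|\good|$ and $|\bad|$ again powers of two, at least $u/2^\kappa$ and $w/2^\kappa$ respectively. During the trial,
\[
|z_i^\pm|=\tfrac u4\,8^{-\ell\pm c_i},\qquad |\bad|=w\,8^{-\ell}.
\]
On the true run $c_i\ge0$, and $z_i^-$ can be named only when $c_i=0$. Whatever $O$ does, the trial therefore ends with
\[
\frac{|\good|}{|\bad|}\;\ge\;\frac{(u/4)\,8^{-\ell}}{w\,8^{-\ell-1}}\;=\;2\,\frac uw .
\]

Let $n$ be large, and let $s$ be the largest integer with $2^{\kappa s+1}\le\sqrt n$. Then $2^s\ge n^{1/(2\kappa)}/4$. In each attempt, $P$ takes a batch of $2^{\kappa s+1}$ agents, divides it equally, and runs $s$ trials. The attempt saves at least $2^s$ agents for each agent it loses. Player $P$ makes attempts as long as $|\pool|>2^{\kappa s+1}$, and then ends the crossing. So a crossing loses at most
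\[
n/2^s+\sqrt n\;\le\;5\,n^{1-1/(2\kappa)}
\]
agents. A crossing can be completed in this way whenever at least $n/2$ agents remain. Hence $R(n)\ge n^{1/(2\kappa)}/10$.
\end{proof}

\subsection{The dichotomy}

Two disjoint classes are \textbf{inseparable} if no decidable class contains the first and is disjoint from the second. The accepting and the rejecting Turing machines are inseparable \cite{Rogers67}. Since two-counter machines simulate Turing machines \cite{Minsky67}, the same holds for them.

\begin{theorem}\label{thm:insep}
Let $d\ge1$. In each row below, the two-swarm games that satisfy the left condition are inseparable from those that satisfy the right one. Each condition is required for all large $m$, and $c,\varepsilon>0$ may depend on the game.
\begin{center}
\begin{tabular}{cll}
\toprule
 & small threshold & large threshold\\
\midrule
1 & $f(m)\le c\,(\log m)^{1/d}$ & $f(m)\ge m^{\varepsilon}$\\
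2 & $f(m)\le(\log m)^{c}$ & $f(m)\ge 2^{m^{\varepsilon}}$\\
3 & $f(m)\le m^{c}$ & $f(m)\ge 2^{m^{d}}$\\
\bottomrule
\end{tabular}
\end{center}
This remains true for games of the form given in Lemma~\ref{lem:compile} whose threshold is finite and unbounded.
\end{theorem}

\begin{proof}
Let $\overline\CM$ be $\CM$ with \emph{accept} and \emph{reject} exchanged. For the three rows, take
\[
\Duel(\Count_d,\Ferry(\CM)),\quad
\Duel(\Ferry(\overline\CM),\Ferry(\CM)),\quad
\Duel(\Ferry(\overline\CM),\Count_{d+1}).
\]
All the endurances are finite and tend to infinity. By Lemma~\ref{lem:duel}, the thresholds are finite and unbounded. By Lemma~\ref{lem:ferry}, the endurances $R$ of $\Att$ and $R'$ of $\Def$ obey these bounds for large arguments and some $\eta>0$:
\begin{center}
\begin{tabular}{cll}
\toprule
 & $\CM$ rejects & $\CM$ accepts\\
\midrule
1 & $R(n)=\Omega(n^d)$, \ $R'(m)\le\log m$ & $R(n)\le n^d$, \ $R'(m)\ge m^\eta$\\
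2 & $R(n)\ge n^\eta$, \ $R'(m)\le\log m$ & $R(n)\le\log n$, \ $R'(m)\ge m^\eta$\\
3 & $R(n)\ge n^\eta$, \ $R'(m)\le m^{d+1}$ & $R(n)\le\log n$, \ $R'(m)\ge m^{d}$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma~\ref{lem:duel}, the threshold satisfies the left condition of its row if $\CM$ rejects, and the right one if $\CM$ accepts. A decidable class separating the games would therefore separate the machines.
\end{proof}

Call $b$ \textbf{huge} if, for every $d\ge1$, we have $b(m)\ge2^{m^d}$ for all large $m$. Call $b$ \textbf{tiny} if, for every $d\ge1$, we have $b(m)<(\log m)^{1/d}$ for infinitely many $m$.

\begin{theorem}\label{thm:dichotomy}
Let $b:\mathbb N\to\mathbb N$ be any function that tends to infinity. For two-swarm games, under either semantics, $\Budget(b)$ is EXPTIME-complete if $b$ is huge or tiny, and undecidable otherwise.
\end{theorem}

\begin{proof}
\emph{Membership.} We use Theorem~\ref{thm:gap}. If $b$ is huge, the answer is positive exactly in cases (a) and (c). If $b$ is tiny, it is positive exactly in case (a).

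\emph{Hardness.} Acceptance by alternating Turing machines in polynomial space is EXPTIME-hard \cite{CKS81}. Take such a machine that halts on all branches and uses $p$ cells on the given input. Give $\Att$ a pile $x_{i,a}$ for each cell $i$ and symbol $a$, and a spare pile $w$. The program begins with $p$ cuts from the initial pile, which populate the piles describing the initial tape. The control location stores the state and the head position $i$.

To read cell $i$, player $\Att$ chooses a symbol $a$ and executes $\ins{cut}(x_{i,a},w);\ins{move}(w,x_{i,a})$. This fails for a wrong symbol, whose pile is empty. It succeeds for the right one if $\Att$ put two agents in each cell. The transition is chosen by $\Att$ in existential states and by $\Def$ in universal states, and a change of symbol is a $\ins{move}$. Player $\Att$ wins at accepting states and $\Def$ at rejecting ones. So $f(m)\le2p+1$ for all $m$ if the machine accepts, and $f(m)=\infty$ for all $m$ otherwise.

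\emph{Undecidability.} Suppose that $b$ is neither huge nor tiny. Then there is $d$ such that $b(m)\ge(\log m)^{1/d}$ for all large $m$, and $b(m)<2^{m^d}$ infinitely often. We choose a row of Theorem~\ref{thm:insep}.
\begin{itemize}
\item If $b(m)\le(\log m)^k$ infinitely often for some $k$, take row~1 with $d+1$ in place of $d$.
\item Otherwise, $b$ eventually exceeds every power of $\log m$. If $b(m)\le m^k$ infinitely often for some $k$, take row~2.
\item Otherwise, $b$ eventually exceeds every polynomial. Take row~3.
\end{itemize}
In each case, the left condition implies $f(m)\le b(m)$ for all large $m$, and the right condition implies $f(m)>b(m)$ infinitely often. So $\Budget(b)$ separates two inseparable classes.
\end{proof}

For instance, the problem is decidable for budgets that grow like $\log\log m$ or $2^{2^m}$. It is undecidable for budgets that grow like $\log m$, $\sqrt m$, $m$, $m^2$ or $2^m$. The hardness argument also shows that finiteness of $f$, boundedness of $f$, and the problem of Theorem~\ref{thm:alternation} are EXPTIME-complete.

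\paragraph{Remark.} The decidability results need anonymity. With $j_1\ne j_2$, the tests of Appendix~\ref{app:compile} can check that a pile holds at least two agents. Then $\Def$ can punish a cut that sends more than one agent to an empty pile, so $\Att$ can be made to transfer exactly one agent. Two piles of $\Att$ then serve as exact counters, with $\Def$ punishing false claims of emptiness. Whatever $m$ is, $\Att$ wins for all large $n$ if the simulated machine accepts, and for no $n$ otherwise.

\section{Conclusions and Future Work}
\label{sec:conclusions}

For anonymous PMAS games, one can decide whether every defence can be overrun, and whether a fixed swarm overruns them all. Every budget problem with a budget tending to infinity is either one of these two questions or undecidable. The obstacle already lies within a single swarm: by Lemma~\ref{lem:ferry}, no algorithm can tell logarithmic endurance from polynomial endurance.

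Two questions remain open. First, our reduction returns agents to a common pool, and we do not know which budgets become decidable if groups that have been separated can never merge. Second, our players move in turn with perfect information. Simultaneous moves, or relations hidden from one player, are not covered by the ranked game.

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:capacity}}
\label{app:capacity}

Parts (i) and (ii) follow the proof of \cite[Lemma~3.5]{BDGGG19}. The automaton in (iii) is a variant of the tracking list of that paper.

\paragraph{Part (i).} The number of agents in $U_i$ never decreases, and it increases at each entry.

\paragraph{Part (ii).} We use induction on the number $i$ of rounds. An accumulator of a prefix extends to the whole sequence by taking images, so the hypothesis holds for all prefixes. Fix $q\in S_i$. Let $V_i=\{q\}$, and let $V_{j-1}$ be the set of states with an edge of $G_j$ into $V_j$. Then $V_0=S_0$, since $V_0$ is nonempty and $S_0$ is a singleton. The sets $S_j\setminus V_j$ form an accumulator.

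If round $j$ is not an entry of this accumulator, all agents in $V_{j-1}$ go to $V_j$. If it is an entry, each state of $V_{j-1}$ holds some number $x\ge k$ of agents by induction, and sends at least $\lfloor x/k\rfloor\ge x/(2k)$ of them to $V_j$. So $q$ holds at least $(2k)^{B+1}/(2k)^B\ge k$ agents.

\paragraph{Part (iii).} An \emph{item} is a tuple $(K_l)_{l\in L}$ of sets of currently occupied states. The automaton stores the occupied set and a list of items, initially empty. On reading a transfer graph $G$ with image $S$, it acts as follows.
\begin{enumerate}
\item It replaces each set $K_l$ in each item by $G(K_l)$. An item \emph{signals} if, for some $l$, an edge leads from outside $K_l$ into $G(K_l)$.
\item It appends the item $(\{l\}\cap S)_{l\in L}$.
\item It deletes every item all of whose sets lie in the Boolean algebra of subsets of $S$ generated by the preceding items.
\end{enumerate}
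Each surviving item strictly enlarges the algebra, so fewer than $|L|$ items survive. This gives the bound on the number of states.

Let $p$ be the least position, before the deletions, whose item signals or is deleted. The automaton emits $2p$ if that item is deleted, and $2p+1$ otherwise. If there is no such position, it emits $2|L|+2$. It accepts if the least priority emitted infinitely often is even.

Call an item \emph{permanent} if it is never deleted, and let $h$ be the number of permanent items. Eventually they occupy positions $1,\dots,h$. From then on, position $h+1$ is occupied after step~2 of every round, and its occupant stays there until it is deleted. So infinitely many items are deleted at position $h+1$. It follows that the automaton rejects iff some permanent item signals infinitely often. In that case one of its sets, followed through time and taken to be empty before the item was appended, is an accumulator with infinitely many entries.

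Conversely, suppose that from some time on the permanent items are in place and do not signal. Then every edge preserves membership and non-membership in each of their sets. The atoms of the algebra they generate can therefore be named $E_1(i),\dots,E_a(i)$ at time $i$, in such a way that $G_{i+1}(E_j(i))=E_j(i+1)$.

Let $(U_i)$ be an accumulator. The set of indices $j$ such that $U_i$ meets $E_j(i)$ can only grow, so it eventually equals a fixed set $J$. Take an item that is appended at some later time $i_1$ and is deleted at position $h+1$, at time $i_2\ge i_1$. For $j\in J$, pick $l\in U_{i_1}\cap E_j(i_1)$. At time $i_2$, the set $K_l$ of this item is nonempty, is contained in $U_{i_2}\cap E_j(i_2)$, and belongs to the algebra. It therefore equals $E_j(i_2)$. Hence $U_i=\bigcup_{j\in J}E_j(i)$ for all $i\ge i_2$, and the accumulator has no further entries. \qed

\subsection{Proof of Lemma~\ref{lem:compile}}
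\label{app:compile}

We first reduce the language to two instructions besides stopping. In $\ins{send}(x,y)$, the owner sends any number of agents from $x$ to $y$. In a \emph{test}, a named player chooses between two locations $u_0$ and $u_1$, where $u_1$ may carry the condition that a given pile $x$ is nonempty.

A choice from a list is a sequence of unconditional tests. The instruction $\ins{move}(x,y)$ is $\ins{send}(x,y)$ followed by a test that lets the opponent win if $x$ is nonempty. The instruction $\ins{cut}(x,y)$ uses a fresh pile $w$. It consists of $\ins{send}(x,w)$, two tests in which the owner loses unless it shows that $x$ and $w$ are nonempty, and $\ins{move}(w,y)$. A player who departs from the intended effect can be made to lose at once, so the winner is unchanged.

We now define the game. The states of $T_\Att$ are the piles of $\Att$. A state of $T_\Def$ consists of a pile of $\Def$ and a bit, initially $0$. The environment belongs to $\Att$. Its states are the control locations, with two extra states $v',v''$ for each test $v$ of $\Def$. We may assume a single location $\mathit{win}$ at which $\Att$ wins, and $\goal$ says that the environment is at $\mathit{win}$.

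Every template has an idle action that is always executable and changes nothing. All actions are local, so the two semantics offer the same moves. The other actions are as follows.
\begin{itemize}
\item For $\ins{send}(x,y)$ at $v$, the environment can go to the next location. While it is at $v$, agents in $x$ can go to $y$, keeping their bit if they have one.
\item For a test of $\Att$, the environment can go to $u_0$, and to $u_1$ if the condition holds.
\item For a test of $\Def$ at $v$, the environment can go from $v$ to $v'$ and from $v'$ to $v''$. While it is at $v$, defenders can reset their bit to $0$. While it is at $v'$ and the condition holds, they can set their bit to $1$. The environment can go from $v'$ to $\mathit{win}$ if some defender has bit $1$. It can go from $v''$ to $u_\beta$ if some defender has bit $\beta$.
\end{itemize}
With variables for the pile, the bit and the location, all these conditions are conjunctions of atoms $v^{[j]}=k$.

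Suppose that $\Att$ wins the program. In the game, $\Att$ follows its winning strategy and never lets the environment idle before the program stops. At a test of $\Def$, it goes to $\mathit{win}$ if some bit has not been reset. Otherwise, on arrival at $v''$, a bit can be $1$ only if the condition holds. Since $m\ge1$, some $u_\beta$ is available. Player $\Att$ takes it and treats it as the choice of $\Def$. The play thus follows a play of the program, and $\Att$ wins.

Suppose that $\Def$ wins the program. The environment comes first in the order of play, so $\Def$ can keep its agents idle whenever the environment idles. At a test of $\Def$, it resets all bits in the round from $v$ to $v'$. It sets all of them in the round from $v'$ to $v''$ iff its strategy chooses $u_1$. The environment then cannot go from $v'$ to $\mathit{win}$, and can leave $v''$ only for the chosen location. While the environment idles, $\Att$ can only repeat its current $\ins{send}$, and these repetitions amount to a single $\ins{send}$. So the play either stalls forever outside $\mathit{win}$, or follows a play of the program consistent with the strategy of $\Def$. In both cases $\Def$ wins. \qed

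\end{document}
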